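# Sharp safeguard conditions for inertial projection methods for bilevel variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial methods for bilevel variational inequalities commonly cap the inertial factor at $\theta$, cut the inertial term at length $\epsilon_n$, and assume $\epsilon_n=o(\alpha_n)$, where $\alpha_n$ is the weight of the upper-level operator. We determine how far this assumption can be weakened for the two methods of Li and Wang, with a corrected feasibility step. The upper-level operator is Lipschitz and strongly monotone. The lower-level operator is Lipschitz and quasi-monotone, its norm is weakly sequentially lower semicontinuous, and all its solutions are Minty solutions. When $\alpha_n$ and $\epsilon_n$ are power sequences, strong convergence on every such problem needs no condition on $\epsilon_n$ if $\theta\le 1/3$. It is equivalent to $\epsilon_n=o(\sqrt{\alpha_n})$ if $1/3<\theta\le1$, and to $\epsilon_n=o(\alpha_n)$ if $\theta>1$. The examples proving necessity are monotone, unconstrained and at most three-dimensional.

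**Keywords.** Bilevel variational inequality, Double inertial method, Safeguard, Strong convergence, Counterexample

**2020 Mathematics Subject Classification.** Primary 47J25; Secondary 47J20, 65K15.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $M,F:H\to H$ are operators. We study the bilevel variational inequality problem (BVIP)

$$\text{find } x^*\in\Omega \text{ such that } \langle Fx^*,y-x^*\rangle\ge0,\quad\forall y\in\Omega,\tag{1}$$

whose feasible set is the solution set of the lower-level problem,

$$\Omega=\{x\in C:\langle Mx,y-x\rangle\ge0,\ \forall y\in C\}.\tag{2}$$

The set of Minty solutions is $\Omega_D=\{x\in C:\langle My,y-x\rangle\ge0,\ \forall y\in C\}$.

Projection methods for (1) alternate a step for (2) with the hybrid steepest descent step of Yamada [16]. The step for (2) may be the extragradient step [4], the subgradient extragradient step [3], Tseng's step [14], or the line search step of Solodov and Svaiter [11]. Inertial versions, such as those of Tan et al. [13] and Tan and Cho [12], have the form

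$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=\text{the result of one step for (2) from } w_n,\\ x_{n+1}=z_n-\alpha_n\gamma Fz_n,\end{cases}$$

where $\alpha_n\to0$, $\sum\alpha_n=\infty$ and

$$\theta_n=\min\Big\{\theta,\frac{\epsilon_n}{\|x_n-x_{n-1}\|}\Big\},\qquad \epsilon_n=o(\alpha_n).\tag{3}$$

We call $\epsilon_n$ the *safeguard*.

Li and Wang [5] gave two modifications of the line search version for quasi-monotone $M$. The first multiplies $w_n$ by $1-\phi_n$. The second forms another inertial point $v_n$, with cap $\delta$, and sets

$$x_{n+1}=\beta_nv_n+(1-\beta_n)z_n-\alpha_n\gamma Fz_n.$$

They assume that $\epsilon_n$, $\phi_n$ and $\beta_n$ are all $o(\alpha_n)$, and they allow every $\theta>0$. The inertial terms are then negligible errors, and $\theta$ plays no part in the analysis.

Other conditions on inertia are known. Alvarez and Attouch [1] proved weak convergence of the inertial proximal method when $\sup\theta_n<1$ and $\sum\theta_n\|x_n-x_{n-1}\|^2<\infty$, and also when $\theta_n$ is non-decreasing with $\sup\theta_n<1/3$. Maingé [7] combined inertia with viscosity, and Shehu et al. [10] obtained strong convergence of an anchored method with non-decreasing factors below $1/3$. For monotone bilevel problems, Marques Alves et al. [8] bound ergodic gaps when $\theta_n/\alpha_n$ is non-increasing and $\sum\theta_n\|x_n-x_{n-1}\|^2/\alpha_n<\infty$. Boţ et al. [2] let the inertial factor tend to $1$ in a different scheme with a correction term, and obtain residual rates and weak convergence of averages. To our knowledge, the largest admissible safeguard in (3) has not been determined.

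We determine it for the methods of [5], with the two corrections explained in Remark 3.2. Let $\alpha_n$ and $\epsilon_n$ be power sequences. Then strong convergence on all problems satisfying (A1)–(A4) below is characterized as follows.

| Cap | Necessary and sufficient condition |
|---|---|
| $0<\theta\le1/3$ | none |
| $1/3<\theta\le1$ | $\epsilon_n=o(\sqrt{\alpha_n})$ |
| $\theta>1$ | $\epsilon_n=o(\alpha_n)$ |

For instance, take $\theta=0.8$ and $\alpha_n=1/(n+1)$, as in [5, Example 4.1]. Then $\epsilon_n=(n+1)^{-q}$ is admissible exactly when $q>1/2$, whereas (3) asks for $q>1$.

The last two rows also hold for the other three steps named above, with a constant step size. Moreover, the weight $\beta_n$ need not vanish. For $\beta_n\equiv\beta\in(0,1)$, the square-root condition is sufficient for all power sequences exactly when $(1-\beta)\theta+\beta\delta\le1$.

Section 2 collects definitions and an elementary lemma. Section 3 states the algorithm and the results, and proves sufficiency. Section 4 constructs the examples that prove necessity, and Section 5 concludes.

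## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $a^+=\max\{a,0\}$. The metric projection onto a nonempty closed convex set $K$ satisfies, for $x\in H$ and $y\in K$,

$$\langle x-P_Kx,y-P_Kx\rangle\le0,\qquad \|P_Kx-y\|^2\le\|x-y\|^2-\|x-P_Kx\|^2.\tag{4}$$

It is monotone and nonexpansive.

**Definition 2.1.** An operator $A:H\to H$ is called

(i) *$\sigma$-strongly monotone*, with $\sigma>0$, if $\langle Ax-Ay,x-y\rangle\ge\sigma\|x-y\|^2$ for all $x,y$;

(ii) *monotone* if this inequality holds with $\sigma=0$;

(iii) *quasi-monotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$.

Part (ii) of the next lemma is a form of a standard lemma; see Xu [15].

**Lemma 2.2.** *Let $\alpha_n>0$, $\sum\alpha_n=\infty$ and $c,h>0$. Let $\{V_n\}$ be a real sequence.*

*(i) If $V_{n+1}\le\max\{V_n-c\alpha_n,h\}$ for large $n$, then $V_n\le h$ for large $n$.*

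*(ii) If $V_{n+1}\le V_n-c\alpha_nV_{n+1}+o(\alpha_n)$, then $\limsup V_n\le0$.*

*Proof.* In (i), the sequence cannot stay above $h$, and once it is at most $h$ it remains so. For (ii), apply (i) to each $h>0$, with $ch/2$ in place of $c$. ∎

## 3. Main results

We work under the following assumptions.

**(A1)** $C$ is nonempty, closed and convex.

**(A2)** $\Omega=\Omega_D\ne\emptyset$.

**(A3)** $M$ is quasi-monotone and $L$-Lipschitz on $H$, and $\|Mx\|\le\liminf\|Mx_n\|$ whenever $x_n\in C$ and $x_n\rightharpoonup x$.

**(A4)** $F$ is Lipschitz and $\sigma$-strongly monotone on $H$.

**(A5)** $\epsilon_n>0$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Also $\phi_n,\beta_n\in[0,1)$, $\phi_n=o(\alpha_n)$, and $\beta_n=\beta+o(\alpha_n)$ for some $\beta\in[0,1)$.

The equality in (A2) holds for every continuous monotone or pseudo-monotone $M$, by Minty's lemma. It makes $\Omega$ closed and convex, so (1) has a unique solution $x^*$. At the two critical values of the cap we also use

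**(R)** $|\alpha_{n+1}-\alpha_n|=O(\alpha_n^{3/2})$.

---

**Algorithm 3.1.**

**Initialization.** Choose $\theta,\delta,\gamma,\mu,\lambda_1>0$, $\ell\in(0,1)$ and $p_n\ge0$ with $\bar\lambda:=\lambda_1+\sum_{n\ge1}p_n<1/\mu$. Choose $x_0,x_1\in H$.

**Step 1.** Put $d_n=x_n-x_{n-1}$ and, with the convention $\epsilon_n/0=\infty$,
$$\theta_n=\min\{\theta,\epsilon_n/\|d_n\|\},\qquad\delta_n=\min\{\delta,\epsilon_n/\|d_n\|\},$$
$$w_n=(1-\phi_n)(x_n+\theta_nd_n),\qquad v_n=x_n+\delta_nd_n.$$

**Step 2.** Put $\bar w_n=P_Cw_n$, $y_n=P_C(\bar w_n-\lambda_nM\bar w_n)$ and
$$\lambda_{n+1}=\min\Big\{\frac{\mu\|\bar w_n-y_n\|}{\|M\bar w_n-My_n\|},\ \lambda_n+p_n\Big\},$$
omitting the first entry if its denominator vanishes.

**Step 3.** Put $t_n=\bar w_n-\tau_n(\bar w_n-y_n)$, where $\tau_n$ is the largest of $1,\ell,\ell^2,\dots$ for which
$$\langle M\bar w_n-Mt_n,\bar w_n-y_n\rangle\le\mu\|\bar w_n-y_n\|^2.$$

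**Step 4.** Put $z_n=P_{H_n}w_n$, where $H_n=\{x\in C:\langle Mt_n,x-t_n\rangle\le0\}$.

**Step 5.** Put $x_{n+1}=\beta_nv_n+(1-\beta_n)z_n-\alpha_n\gamma Fz_n$.

---

The choice $\beta_n\equiv0$ corresponds to [5, Algorithm 3.1]. The choice $\phi_n\equiv0$, $\beta=0$ corresponds to [5, Algorithm 3.2], whose line search we read as the same one used in the first algorithm. We define the *effective cap*

$$\vartheta=(1-\beta)\theta+\beta\delta,$$

which equals $\theta$ in the setting of [5].

**Remark 3.2.** We have made two corrections to [5].

(a) There, Steps 2 and 3 use $w_n$ in place of $\bar w_n$, and $H_n$ can then be empty. Indeed, let $C=[0,\infty)$, $Mx=1+2\mu x$ and $-1/(2\mu)<w_n<0$. Then $y_n=0$, $\tau_n\le1/2$, $t_n<0$ and $Mt_n>0$.

(b) The equality $\Omega=\Omega_D$ is used in [5, Lemma 3.4], but it does not follow from quasi-monotonicity, and it cannot be omitted. Let $C=\mathbb R$, $Mx=|x|$ and $Fx=x+1$, so that $\Omega=\{0\}$. Here $z_n\le w_n$. If $\epsilon_n,\phi_n,\beta_n=o(\alpha_n)$ and $x_n\to0$, then $x_{n+1}\le x_n-\gamma\alpha_n+o(\alpha_n)$, which is impossible.

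Neither correction affects the examples of Section 4, where $C=H$ and $M$ is monotone.

The next lemma follows the arguments of [11] and [6]. It contains all that the convergence proof needs from Steps 2–4.

**Lemma 3.3.** *Under (A1)–(A3), Algorithm 3.1 is well defined and has the following properties, with $\rho=1$.*

*(i) $\|z_n-p\|^2\le\|w_n-p\|^2-\rho\|z_n-w_n\|^2$ for all $p\in\Omega$.*

*(ii) If $w_n\rightharpoonup x$ and $\|z_n-w_n\|\to0$ along a subsequence, then $x\in\Omega$.*

*Proof.* Lipschitz continuity gives $\min\{\lambda_1,\mu/L\}\le\lambda_n\le\bar\lambda$ and $\tau_n\ge\min\{1,\ell\mu/L\}$. Since $t_n\in C$, we have $\Omega=\Omega_D\subset H_n$. Thus $z_n$ exists, and (4) gives (i).

By (4), $\langle M\bar w_n,\bar w_n-y_n\rangle\ge\lambda_n^{-1}\|\bar w_n-y_n\|^2$. Hence

$$\tau_n(\bar\lambda^{-1}-\mu)\|\bar w_n-y_n\|^2\le\langle Mt_n,\bar w_n-t_n\rangle\le\langle Mt_n,\bar w_n-z_n\rangle\le\|Mt_n\|\,\|w_n-z_n\|.$$

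Along the subsequence in (ii), we get $\bar w_n-y_n\to0$. Also $\|w_n-\bar w_n\|\le\|w_n-z_n\|\to0$, so $y_n\rightharpoonup x\in C$. For $y\in C$, (4) now yields $\liminf\langle My_n,y-y_n\rangle\ge0$.

If $Mx=0$, then $x\in\Omega$. Otherwise $\liminf\|My_n\|>0$. Adding vanishing multiples of $My_n$ to $y$, we find $y'_n\to y$ with $\langle My_n,y_n'-y_n\rangle>0$. Quasi-monotonicity gives $\langle My_n',y_n'-y_n\rangle\ge0$, and in the limit $\langle My,y-x\rangle\ge0$. Thus $x\in\Omega_D=\Omega$. ∎

**Remark 3.4.** Steps 2–4 may be replaced by an extragradient, subgradient extragradient or Tseng step from $w_n$, with a constant step size $\lambda\in(0,1/L)$. With $y_n=P_C(w_n-\lambda Mw_n)$ and $p\in\Omega_D$, these steps satisfy the standard estimates [3, 4, 14]

$$\|z_n-p\|^2\le\|w_n-p\|^2-(1-\lambda^2L^2)\|w_n-y_n\|^2,\qquad\|z_n-y_n\|\le\lambda L\|w_n-y_n\|.$$

So (i) holds with $\rho=(1-\lambda L)/(1+\lambda L)$. Since $\|w_n-y_n\|\le\|w_n-z_n\|/(1-\lambda L)$, the proof of (ii) applies as well.

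For the rest of this section, fix a run of the algorithm and put

$$E_n=\|x_n-x^*\|^2,\qquad b_n=\langle d_n,x_n-x^*\rangle,\qquad \eta_n=\alpha_n^{3/4},\qquad c=\gamma\sigma/2,$$
$$\vartheta_n=(1-\beta)\theta_n+\beta\delta_n,\qquad m_n=\vartheta_nd_n,\qquad I_n=\max\{\theta_n,\delta_n\}\|d_n\|.$$

Then $0\le\vartheta_n\le\vartheta$, $\|m_n\|\le I_n\le\epsilon_n$, and

$$2b_{n+1}=E_{n+1}-E_n+\|d_{n+1}\|^2.\tag{5}$$

The following estimate does not presuppose that the run is bounded.

**Lemma 3.5.** *Assume (A1)–(A5), and let the conclusions of Lemma 3.3 hold with some $\rho\in(0,1]$. Then*

$$(1+c\alpha_n)E_{n+1}\le E_n+2\vartheta_nb_n+\|m_n\|^2-(\rho-\eta_n)\|d_{n+1}-m_n\|^2+(\beta+\eta_n)I_n^2+o(\alpha_n).\tag{6}$$

*Proof.* Write $Z=\|z_n-x^*\|$, $G=\|z_n-w_n\|$ and $S=1+Z+G+I_n$. We first show that

$$\langle Fz_n,z_n-x^*\rangle\ge\tfrac\sigma2Z^2-\alpha_n^{-1/8}G^2-o(1).\tag{7}$$

Otherwise, by strong monotonicity, there is $h>0$ such that along a subsequence

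$$\langle Fx^*,x^*-z_n\rangle\ge h+\tfrac\sigma2Z^2+\alpha_n^{-1/8}G^2.$$

Along it, $Z$ is bounded and $G\to0$. By Lemma 3.3(ii), this subsequence of $\{z_n\}$ has a weak cluster point $x\in\Omega$. Then $\langle Fx^*,x^*-x\rangle\ge h$, contrary to (1).

Let $\mathcal R$ denote any quantity of size $o(\eta_n)(G^2+I_n^2)+o(\alpha_n)S^2$. One such quantity is
$$\alpha_nS(G+I_n)\le\alpha_n^{7/8}(G+I_n)^2+\alpha_n^{9/8}S^2.$$

Put $\hat w=x_n+\theta_nd_n$ and $\hat z=\beta v_n+(1-\beta)z_n$. Since $\|w_n\|$ and $\|Fz_n\|$ are $O(S)$, (A5) gives

$$\|\hat w-w_n\|=o(\alpha_n)S,\qquad\|v_n-z_n\|\le G+I_n+o(\alpha_n)S,$$
$$\|x_{n+1}-\hat z+\alpha_n\gamma Fz_n\|=o(\alpha_n)S.$$

Therefore $\alpha_nE_{n+1}=\alpha_nZ^2+\mathcal R$ and
$$E_{n+1}=\|\hat z-x^*\|^2-2\alpha_n\gamma\langle Fz_n,z_n-x^*\rangle+\mathcal R.$$
With (7), these yield

$$(1+c\alpha_n)E_{n+1}\le\|\hat z-x^*\|^2-c\alpha_nZ^2+\mathcal R.\tag{8}$$

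Convexity and Lemma 3.3(i) give

$$\begin{aligned}\|\hat z-x^*\|^2&\le\beta\|v_n-x^*\|^2+(1-\beta)\big(\|\hat w-x^*\|^2-\rho G^2\big)+\mathcal R\\&\le E_n+2\vartheta_nb_n+\|m_n\|^2+\beta I_n^2-(1-\beta)\rho G^2+\mathcal R,\end{aligned}\tag{9}$$

where we used $\beta\delta_n^2+(1-\beta)\theta_n^2=\vartheta_n^2+\beta(1-\beta)(\delta_n-\theta_n)^2$.

Finally, $\|d_{n+1}-m_n\|\le(1-\beta)G+O(\alpha_n)S$. Young's inequality with parameter $\eta_n/2$, together with $\alpha_n^2/\eta_n=o(\alpha_n)$, gives for large $n$

$$(\rho-\eta_n)\|d_{n+1}-m_n\|^2\le(1-\beta)(\rho-\eta_n/2)G^2+\mathcal R.\tag{10}$$

Add (8), (9) and (10). Since $S^2\le4(1+Z^2+G^2+I_n^2)$, we have

$$-c\alpha_nZ^2-\tfrac12(1-\beta)\eta_nG^2+\mathcal R\le\eta_nI_n^2+o(\alpha_n),$$

and (6) follows. ∎

**Theorem 3.6.** *Assume (A1)–(A5) and one of the following conditions.*

*(i) $\beta=0$ and $\theta\le1/3$, and (R) holds if $\theta=1/3$.*

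*(ii) $\epsilon_n^2=o(\alpha_n)$ and $\vartheta\le1$, and (R) holds if $\vartheta=1$.*

*(iii) $\epsilon_n=o(\alpha_n)$.*

*Then every sequence generated by Algorithm 3.1 converges in norm to $x^*$. Parts (ii) and (iii) also hold for the steps of Remark 3.4.*

*Proof.* The proof consists of five claims. All inequalities are meant for large $n$.

**Claim 1.** *Part (i) holds if $\theta<1/3$.*

For now let $\theta\le1/3$, and put $D_n=\|d_n\|^2+\|d_{n+1}\|^2$. Here $\rho=1$, $\beta=0$ and $I_n=O(\|d_n\|)$. By (5) and (6), there is $K>0$ such that

$$2b_{n+1}\le A_n-c\alpha_nE_{n+1},\qquad A_n:=2\theta\big(b_n^++\langle d_n,d_{n+1}\rangle^+\big)+K\eta_nD_n+o(\alpha_n),$$

where the last term is taken nonnegative. In particular, $2b_{n+1}^+\le A_n$. Define

$$\nu=\frac{2\theta}{1-\theta}\le1,\qquad V_n=E_n+\nu b_n^++\tfrac12\|d_n\|^2.$$

Then $V_n$ lies between two positive multiples of $E_n+\|d_n\|^2$. Using (5) and $2\theta(1+\nu/2)=\nu$, we obtain

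$$\begin{aligned}V_{n+1}-V_n&\le(1+\tfrac\nu2)A_n-\nu b_n^+-\tfrac12D_n-c\alpha_nE_{n+1}\\&\le\nu\langle d_n,d_{n+1}\rangle^+-\tfrac12D_n+2K\eta_nD_n-c\alpha_nE_{n+1}+o(\alpha_n).\end{aligned}\tag{11}$$

If $\theta<1/3$, then $\nu<1$, and the first three terms on the last line sum to at most $-(1-\nu)D_n/4$. Lemma 2.2(ii) gives $V_n\to0$.

**Claim 2.** *Part (i) holds if $\theta=1/3$.*

Now $\nu=1$. Put $f_n=\|d_{n+1}-d_n\|$. Then

$$\langle d_n,d_{n+1}\rangle^+-\tfrac12D_n=-\tfrac12\min\{f_n^2,D_n\}\le-\tfrac14f_n^2,$$
$$b_{n+1}-b_n=\langle d_n,d_{n+1}\rangle+\langle d_{n+1}-d_n,x_{n+1}-x^*\rangle\ge\tfrac12D_n-\tfrac12f_n^2-f_n\sqrt{E_{n+1}}.$$

Let $W_n=V_n-6K\eta_nb_n$, which is again comparable to $E_n+\|d_n\|^2$. By (R), $\eta_{n+1}-\eta_n=o(\alpha_n)$. Hence (11) gives

$$\begin{aligned}W_{n+1}-W_n\le{}&-(\tfrac14-3K\eta_n)f_n^2+6K\eta_nf_n\sqrt{E_{n+1}}\\&-K\eta_nD_n-c\alpha_nE_{n+1}+o(\alpha_n)(1+E_{n+1}+D_n).\end{aligned}$$

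The first two terms sum to at most $O(\eta_n^2)E_{n+1}=o(\alpha_n)E_{n+1}$. Since $\eta_n/\alpha_n\to\infty$,

$$W_{n+1}-W_n\le-\tfrac c2\alpha_n(E_{n+1}+\|d_{n+1}\|^2)+o(\alpha_n).$$

Lemma 2.2(ii) gives $W_n\to0$.

**Claim 3.** *Part (ii) holds if $\vartheta<1$.*

For now assume only $\epsilon_n^2=o(\alpha_n)$. Put

$$B_n=2\vartheta_nb_n^+,\qquad Y_n=E_{n+1}-E_n+\tfrac\rho4\|d_{n+1}\|^2.$$

From (5), (6) and $\|d_{n+1}-m_n\|^2\ge\frac12\|d_{n+1}\|^2-\epsilon_n^2$, we get

$$Y_n\le B_n-c\alpha_nE_{n+1}+o(\alpha_n),\tag{12}$$
$$B_{n+1}\le\vartheta_{n+1}\big(Y_n^++\|d_{n+1}\|^2\big),\qquad B_n\le2\epsilon_n\sqrt{E_n}.\tag{13}$$

In particular, $B_{n+1}\le\vartheta B_n+\epsilon_{n+1}\|d_{n+1}\|+o(\alpha_n)$. If $\vartheta<1$, define

$$K=\frac1{\rho(1-\vartheta)^2},\qquad V_n=E_n+\frac{B_n}{1-\vartheta}-K\epsilon_n^2.$$

Since $\epsilon_{n+1}\|d_{n+1}\|/(1-\vartheta)\le\frac\rho4\|d_{n+1}\|^2+K\epsilon_{n+1}^2$, inequality (12) gives

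$$V_{n+1}\le V_n-c\alpha_nE_{n+1}+o(\alpha_n).$$

By (13), $E_n-o(1)\le V_n\le2E_n+o(1)$. Lemma 2.2(ii) gives $E_n\to0$.

**Claim 4.** *Part (ii) holds if $\vartheta=1$.*

Fix $h>0$ and put

$$a_n=\tfrac12ch\alpha_n,\qquad V_n=E_n+B_n^2/a_n.$$

By (13), $E_n\le V_n\le(1+o(1))E_n$. Since $h$ is arbitrary, by Lemma 2.2(i) it suffices to prove

$$V_{n+1}\le\max\{V_n-a_n,2h\}.\tag{14}$$

This is clear if $E_{n+1}<h$. If $h\le E_{n+1}\le E_n/2$, then $V_{n+1}\le\frac32E_{n+1}\le V_n-h/2$, and (14) holds again. So assume $E_{n+1}\ge\max\{h,E_n/2\}$.

Put $g=c\alpha_nE_{n+1}/2\ge a_n$. By (12), $Y_n\le B_n-\frac32g$. Square the first inequality in (13), using $\vartheta_{n+1}\le1$ and $\vartheta_{n+1}\|d_{n+1}\|\le\epsilon_{n+1}$. This gives

$$B_{n+1}^2\le Y_n^+(Y_n^++2\epsilon_{n+1}^2)+\epsilon_{n+1}^2\|d_{n+1}\|^2.$$

Because $\epsilon_{n+1}^2/a_{n+1}\le\rho/4$, it follows that

$$V_{n+1}-V_n\le B_n-\tfrac32g-\frac{B_n^2}{a_n}+\frac{Y_n^+(Y_n^++2\epsilon_{n+1}^2)}{a_{n+1}}.\tag{15}$$

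If $Y_n\le0$, the right side is at most $a_n/4-\frac32g\le-a_n$.

If $Y_n>0$, then $B_n>\frac32g$. By (R), $\epsilon_{n+1}^2=o(\alpha_n)$, so $\epsilon_{n+1}^2\le g/2$. The last numerator in (15) is therefore at most $(B_n-g)^2\le B_n^2-\frac43gB_n$. By (R) and (13),

$$B_n\,|a_{n+1}^{-1}-a_n^{-1}|=O(\epsilon_n\alpha_n^{-1/2})\sqrt{E_n}=o(1)\,g/a_n,$$

since $g/a_n=E_{n+1}/h\ge\sqrt{E_n/(2h)}$. Thus (15) gives

$$V_{n+1}-V_n\le-\tfrac32g+B_n\Big(1-\big(\tfrac43-o(1)\big)\frac g{a_n}\Big)\le-a_n.$$

This proves (14).

**Claim 5.** *Part (iii) holds.*

Since $2\vartheta_nb_n\le\epsilon_n(1+E_n)$, inequality (6) gives $(1+c\alpha_n)E_{n+1}\le(1+\epsilon_n)E_n+o(\alpha_n)$. Divide by $1+\epsilon_n$ and apply Lemma 2.2(ii). ∎

Taking positive parts in inertial recursions goes back to Alvarez and Attouch [1]. Here we apply the device to $b_n$ rather than to $E_n-E_{n-1}$. As a result, part (i) needs no monotonicity of $\{\theta_n\}$, which the safeguard would not preserve.

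The converse is proved in Section 4.

**Theorem 3.7.** *Fix any parameters of Algorithm 3.1 satisfying (A5) and $\epsilon_{n+1}/\epsilon_n\to1$. Assume one of the following conditions.*

*(i) $\beta=0$, $1/3<\theta\le1$ and $\liminf\epsilon_n^2/\alpha_n>0$.*

*(ii) $\vartheta>1$ and $\liminf\epsilon_n/\alpha_n>0$.*

*Then there are a problem satisfying (A1)–(A4) and a nonempty open set of pairs $(x_0,x_1)$ from which $\{x_n\}$ does not converge to $x^*$. In this problem $M$ is monotone, $Fx=\sigma x$ with $\gamma\sigma<1$, and $C=H$ is $\mathbb R^3$ in case (i) and $\mathbb R$ in case (ii). The same holds for the steps of Remark 3.4.*

**Corollary 3.8.** *Let (A5) hold with $\beta=0$, and let $\alpha_n=\alpha(n+1)^{-r}$ and $\epsilon_n=\epsilon(n+1)^{-q}$, where $0<r\le1$ and $q\in\mathbb R$. Algorithm 3.1 converges strongly to $x^*$ on every problem satisfying (A1)–(A4), from all initial points, if and only if*

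$$\theta\le\tfrac13,\qquad\text{or}\qquad \tfrac13<\theta\le1\ \text{ and }\ q>\tfrac r2,\qquad\text{or}\qquad\theta>1\ \text{ and }\ q>r.$$

*Proof.* Condition (R) holds and $\epsilon_{n+1}/\epsilon_n\to1$. Apply Theorems 3.6 and 3.7. ∎

## 4. Examples

In both examples $C=H$ and $Fx=\sigma x$, where $0<\gamma\sigma<1-\sup_n\beta_n$. The restriction on $\gamma$ imposed in [5] is then satisfied. We put

$$c_n=(1-\beta_n-\gamma\sigma\alpha_n)(1-\phi_n)\in(0,1),$$

so that $c_n\to1-\beta$.

It is known that inertia can fail on spiralling trajectories; see, for example, [9]. This alone does not prove Theorem 3.7(i), because a vanishing safeguard can shrink an unstable spiral to a point. We couple the spiral to a third coordinate. The spiral keeps a radius of order at least $\epsilon_n$, and it drives the third coordinate along $\Omega$ by an amount of order at least $\epsilon_n^2$ per step. The upper-level step, of size $\alpha_n\gamma\sigma\|z_n\|$, cannot offset this drift near $x^*=0$.

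The next lemma controls the spiral whether or not the safeguard is active. Let

$$\mathbb D_r=\{\xi\in\mathbb C:|\xi-re^{-i\pi/4}|\le r\},\qquad\mathbb D=\mathbb D_{1/8},\qquad T_{t,k}(\xi)=\frac{t\xi-k}{1+t\xi}.$$

**Lemma 4.1.** *(i) If $0<\kappa\le1/200$, $|k-i\kappa|\le\kappa/10$ and $t\in[0,1]$, then $T_{t,k}(\mathbb D)\subset\operatorname{int}\mathbb D$.*

*(ii) Let $1/3<\theta\le1$ and $k_*=i\kappa+O(\kappa^3)$ as $\kappa\downarrow0$. For each sufficiently small $\kappa$, there are $J\ge1$ and $h>0$ with the following property. If $\xi_0\in\mathbb D$ and $\xi_{j+1}=T_{t_j,k_j}(\xi_j)$, where $|t_j-\theta|\le h$ and $|k_j-k_*|\le h$ for $0\le j<J$, then*
$$\prod_{j=1}^J|1-\xi_j|\le\tfrac13.$$

*Proof.* (i) Since $t\mathbb D\subset\mathbb D$, we may take $t=1$. A point $\xi\ne0$ belongs to $\mathbb D_r$ exactly when $\operatorname{Re}(e^{-i\pi/4}/\xi)\ge1/(2r)$. Thus $\xi\in\mathbb D$ implies $\xi/(1+\xi)\in\mathbb D_{1/9}$.

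Since $|\xi|\le1/4$, the nonzero number $-k/(1+\xi)$ has modulus less than $3\kappa/2$. Its argument is within $\arcsin\frac1{10}+\arcsin\frac14<\frac\pi8$ of $-\frac\pi2$. As $\cos(3\pi/8)>1/3$ and $2/(9\kappa)>36$, it lies in $\operatorname{int}\mathbb D_{1/72}$. Now use $\mathbb D_{1/9}+\operatorname{int}\mathbb D_{1/72}=\operatorname{int}\mathbb D$.

(ii) The fixed points of $T=T_{\theta,k_*}$ solve $(1-\theta)\xi+\theta\xi^2=-k_*$. If $\theta<1$, one of them satisfies

$$\xi_*=-\frac{i\kappa}{1-\theta}+\frac{\theta\kappa^2}{(1-\theta)^3}+O(\kappa^3),\qquad|1-\xi_*|^2=1-\frac{3\theta-1}{(1-\theta)^3}\kappa^2+O(\kappa^3).$$

If $\theta=1$, one of them is $\xi_*=\sqrt\kappa\,e^{-i\pi/4}(1+O(\kappa^2))$, and $|1-\xi_*|^2=1-\sqrt{2\kappa}+O(\kappa)$.

In both cases, $\xi_*\in\operatorname{int}\mathbb D$ and $|1-\xi_*|<1$ for small $\kappa$. By (i) and the Schwarz lemma, $T^j\to\xi_*$ uniformly on $\mathbb D$. So there is $J$ with $\prod_{j=1}^J|1-T^j(\xi)|\le1/4$ on $\mathbb D$. Continuity and compactness give $h$. ∎

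**Example 4.2 (proof of Theorem 3.7(i)).** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Write $x=(u(x),s(x))$ and $x_n=(u_n,s_n)$. Let $\mathbf e=(0,1)$, and let $P$ be the projection onto the closed unit ball. For a small $\kappa>0$, put $\omega=\kappa/\bar\lambda$ and

$$Mx=\omega\Big[(iu,0)+\kappa^2\big(P(x+2\mathbf e)-\mathbf e\big)\Big].$$

This operator is monotone and $2\omega$-Lipschitz. With $N(x)=\max\{1,\|x+2\mathbf e\|\}$, it reads

$$Mx=\omega\left(\Big(i+\frac{\kappa^2}{N(x)}\Big)u,\ \ \kappa^2\Big(\frac{s+2}{N(x)}-1\Big)\right).\tag{16}$$

Hence $\Omega=\{0\}\times[-1,\infty)$ and $x^*=0$, and (A1)–(A4) hold. As $x\to0$,

$$Mx=\omega\Big(\big(i+\tfrac{\kappa^2}2+o(1)\big)u,\ \ -\big(\tfrac{\kappa^2}8+o(1)\big)|u|^2\Big).\tag{17}$$

Take $\kappa\le1/200$ with $2\omega\le\mu$ and $2\kappa\le\mu$. Then in every run $\tau_n=1$ and $\lambda_{n+1}=\lambda_n+p_n\to\bar\lambda$. Thus $t_n=w_n-\lambda_nMw_n$ and $\|Mt_n-Mw_n\|\le2\kappa\|Mw_n\|$. Step 4 becomes

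$$z_n=w_n-\lambda_n\chi_nMt_n,\qquad\chi_n=\frac{\langle Mt_n,Mw_n\rangle}{\|Mt_n\|^2},\qquad|\chi_n-1|\le4\kappa,\tag{18}$$

where we set $\chi_n=1$ if $Mw_n=0$. By (16), $u(z_n)=\zeta_nu(w_n)$, where

$$\zeta_n=1-\lambda_n\omega\chi_n\Big(i+\frac{\kappa^2}{N(t_n)}\Big)\Big(1-\lambda_n\omega\Big(i+\frac{\kappa^2}{N(w_n)}\Big)\Big)=1-i\lambda_n\omega+O(\kappa^2).\tag{19}$$

The implied constant is absolute.

Put $\hat k=i\kappa+\kappa^3/2$. If $w_n\to0$ and $u(w_n)\ne0$ for large $n$, then (17) gives $\chi_n\to\chi_*:=\operatorname{Re}\frac1{1-\hat k}=1+O(\kappa^2)$. In that case

$$\zeta_n\to\zeta_*:=1-\hat k(1-\hat k)\chi_*=1-i\kappa-\kappa^2+O(\kappa^3).\tag{20}$$

The number $k_*=1/\zeta_*-1$ depends only on $\kappa$, and $k_*=i\kappa+O(\kappa^3)$.

Now fix $\kappa$ so small that Lemma 4.1(ii) applies to $k_*$ and the error term in (19) is at most $\kappa/40$. We show that $x_n\not\to0$ whenever $|u_1|$ is sufficiently large.

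**Claim 1.** *If $|u_1|$ is sufficiently large, then $u_n\ne0$ and $\xi_n:=1-u_{n-1}/u_n\in\mathbb D$ for all large $n$.*

The first coordinate satisfies

$$u_{n+1}=c_n\zeta_n\big(u_n+\theta_n(u_n-u_{n-1})\big)+\beta_n\big(u_n+\delta_n(u_n-u_{n-1})\big).\tag{21}$$

Suppose that $u_n\ne0$ and $|\theta_n\xi_n|\le1/4$. We have $\delta_n\le\max\{1,\delta/\theta\}\theta_n$, $c_n\to1$ and $\beta_n\to0$. So (21) gives

$$u_{n+1}/u_n=(\zeta_n+o(1))(1+\theta_n\xi_n),$$

where $o(1)$ is uniform over all runs. By (19), there is $n_0$, independent of the run, such that for $n\ge n_0$ the first factor equals $1/(1+k_n)$ with $|k_n-i\kappa|\le\kappa/10$. Then $u_{n+1}\ne0$ and

$$\xi_{n+1}=T_{\theta_n,k_n}(\xi_n).\tag{22}$$

By Lemma 4.1(i), it remains to start the induction. For every $n$, (21) and $\operatorname{Re}\zeta_n\ge1/2$ give $|u_{n+1}|\ge c_n|u_n|/2-3\epsilon_n$. Hence $|u_{n_0}|\to\infty$ as $|u_1|\to\infty$, uniformly in the other initial data. Consequently $|\theta_{n_0}\xi_{n_0}|\le\epsilon_{n_0}/|u_{n_0}|\to0$.

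By (22), $\xi_{n_0+1}$ then approaches the compact set $\{-k:|k-i\kappa|\le\kappa/10\}$, which lies in $\operatorname{int}\mathbb D$. This proves the claim.

From now on, suppose for contradiction that such a run converges to $0$. Then $w_n,v_n,t_n,z_n\to0$, and $k_n\to k_*$ by (20). By Claim 1 and (16), $|u(t_n)|$ is comparable to $|u_n|$. By (18) and (A5),

$$d_{n+1}=\theta_nd_n-\lambda_n\chi_nMt_n+o(\alpha_n).\tag{23}$$

**Claim 2.** *The ratios $R_n=|u_n|/\epsilon_n$ satisfy $\liminf R_n>0$.*

Since $|\xi_n|\le1/4$ and $\epsilon_{n+1}/\epsilon_n\to1$, we have $\frac12\le R_{n+1}/R_n\le2$ for large $n$. The hypothesis gives $\alpha_n=o(\epsilon_n)$. So (17) and (23) imply

$$\|d_{n+1}\|\le\epsilon_{n+1}\big(1+O(R_n)+o(1)\big).$$

Let $J,h$ be given by Lemma 4.1(ii). Because $\theta\le1$, there is $R_*>0$ such that, for large $n$,

$$R_n\le2^JR_*\quad\Longrightarrow\quad\theta-h\le\theta_{n+1}\le\theta.$$

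If $n$ is large and $R_n\le R_*$, it follows that $|\theta_j-\theta|\le h$ for $n\le j<n+J$. Lemma 4.1(ii) and (22) then give

$$\frac{|u_n|}{|u_{n+J}|}=\prod_{j=1}^J|1-\xi_{n+j}|\le\frac13,$$

so $R_{n+J}\ge2R_n$. If instead $R_n>R_*$, then $R_{n+J}\ge2^{-J}R_*$. Thus $R_{n+J}\ge\min\{2R_n,2^{-J}R_*\}$ for all large $n$. Since $R_n>0$, the claim follows.

**Claim 3.** *The sequence $\{s_n\}$ tends to $+\infty$.*

By Claim 2 and the hypothesis, $\liminf|u_n|^2/\alpha_n>0$. Put $\Delta_n=s_n-s_{n-1}$. By (17), the last coordinate of (23) gives, for some $c'>0$ and all large $n$,

$$\Delta_{n+1}\ge\theta_n\Delta_n+c'\alpha_n.$$

While $\Delta_n<0$, we have $\Delta_{n+1}\ge\Delta_n+c'\alpha_n$, because $\theta_n\le1$. As $\sum\alpha_n=\infty$, some late $\Delta_n$ is nonnegative. From then on $\Delta_{n+1}\ge c'\alpha_n$, which proves the claim.

Claim 3 contradicts $x_n\to0$.

When $C=H$, each step of Remark 3.4 has the form (18) with $\chi_n\equiv1$ and $\lambda_n\equiv\bar\lambda=\lambda$. The same proof applies to these steps, with $\chi_*=1$. ∎

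**Example 4.3 (proof of Theorem 3.7(ii)).** Let $H=\mathbb R$ and $M=0$. Then $x^*=0$, $z_n=w_n$ for all the steps considered, and

$$d_{n+1}=(c_n\theta_n+\beta_n\delta_n)d_n-a_nx_n,\qquad0<a_n:=1-c_n-\beta_n=O(\alpha_n).\tag{24}$$

We show that $x_n\not\to0$ whenever $(x_0,x_1)\ne(0,0)$. Suppose otherwise. By (24), $x_n=x_{n+1}=0$ implies $x_{n-1}=0$, so the run is not eventually zero.

Put

$$\bar e_n=\frac1n\sum_{j=1}^n\sup_{i\ge j}\alpha_i,\qquad e_n=\frac{\min\{\epsilon_n,\bar e_n\}}{\max\{\theta,\delta\}},\qquad R_n=\min\{d_n/e_n,1\}.$$

The sequence $\bar e_n\ge\alpha_n$ decreases to $0$, and $n\bar e_n$ increases. Hence $e_n\to0$, $e_{n+1}/e_n\to1$ and $\sum e_n=\infty$, and $a_n\le Ke_n$ for some $K>0$. If $d_n>0$, then $\theta_nd_n\ge\theta e_nR_n$ and $\delta_nd_n\ge\delta e_nR_n$, so

$$d_{n+1}/e_n\ge(\vartheta-o(1))R_n-Kx_n^+.\tag{25}$$

Fix $\vartheta'\in(1,\vartheta)$ and put $A=2K/(\vartheta-\vartheta')$. Consider the condition

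$$R_n>0\quad\text{and}\quad Ax_n\le R_n.\tag{26}$$

There are arbitrarily large $n$ with $|x_n|<|x_{n-1}|$. Choose one, and change the sign of the whole run if necessary so that $x_{n-1}<0$. Then $d_n>0$ and $x_n<d_n$. Thus (26) holds, because $x_n$ and $e_n$ are small.

If (26) holds at a large $n$, then (25) gives $R_{n+1}\ge\min\{\vartheta'R_n,1\}$. If $R_{n+1}=1$, then $Ax_{n+1}\le R_{n+1}$, since $x_n\to0$. If $R_{n+1}<1$, then

$$Ax_{n+1}\le R_n+Ae_{n+1}R_{n+1}\le(1/\vartheta'+o(1))R_{n+1}\le R_{n+1}.$$

So (26) persists, and eventually $R_n=1$, that is, $d_n\ge e_n$. Since $\sum e_n=\infty$, this contradicts $x_n\to0$. ∎

## 5. Conclusions

For power sequences, and under (A1)–(A4), we have found the exact safeguard condition for the corrected methods of [5]. No condition is needed for $\theta\le1/3$, the condition $\epsilon_n=o(\sqrt{\alpha_n})$ is exact for $1/3<\theta\le1$, and the customary condition $\epsilon_n=o(\alpha_n)$ is exact for $\theta>1$. The obstructions already occur for monotone problems without constraints.

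When the second inertial step keeps a weight $\beta\in(0,1)$, the square-root condition ceases to be sufficient exactly when $(1-\beta)\theta+\beta\delta$ exceeds $1$. For such $\beta$, we have not determined which pairs $(\theta,\delta)$ need no safeguard at all.
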